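\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Reg}{\mathrm{Reg}}
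\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\veps}{\varepsilon}
\newcommand{\defeq}{\triangleq}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{The Computational Complexity of Learning Against an Opponent\\ under Linear Bellman Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the computational complexity of learning to play a zero-sum Markov game against an arbitrary opponent under linear Bellman completeness. Polynomially many episodes are known to suffice for earning the value of the game, and with a single agent polynomial time suffices too. We prove that with an opponent, unless $\NP=\RP$, no polynomial-time algorithm guarantees regret $\veps T$ over $T$ episodes for any constant $\veps<1$. This holds for turn-based games with two actions, known deterministic transitions, and a known opponent. Conversely, $\NP=\RP$ would give an efficient algorithm. Under the randomized exponential time hypothesis, the optimal dependence of the running time on the feature dimension $d$ is $2^{\tilde\Theta(d)}$. With simultaneous moves, horizon two is already hard under the learning with errors assumption.
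\end{abstract}

\section{Introduction}

We consider a learner that repeatedly plays an unknown zero-sum Markov game with a very large state space, against an opponent it does not control. Its goal is to earn the minimax value of the game on average. The learner must generalize across states and explore, and it can only explore the parts of the game that the opponent lets it reach.

For tabular games this problem has had polynomial-time solutions since the work of \citet{brafman2002}. \citet{xie2020} extended them to games whose transitions are linear in known features. Their algorithm adds a confidence bonus to a linear estimate and backs up the sum, so it needs these backups to be linear. This property is called \emph{optimistic closure} \citep{wang2019}. \citet{jin2022exploiter} and \citet{huang2022} showed that it is statistically unnecessary: $\sqrt T$ regret is possible under \emph{Bellman completeness}, which only asks that backups of linear functions be linear. Their algorithms solve a nonconvex problem in every episode, and \citet{jin2022exploiter} leave computational efficiency open, noting that it was then open even for a single agent.

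The single-agent linear case has since been resolved. After algorithms for few actions \citep{golowich2024} and for deterministic transitions \citep{wu2025,mhammedi2026}, \citet{fan2026} gave a polynomial-time algorithm for linear Bellman complete MDPs with bounded coefficients. With one agent, then, optimistic closure is needed neither statistically nor computationally. Is the same true against an opponent?

In this paper we show that it is not. Under linear Bellman completeness, an efficient learner exists if and only if $\NP=\RP$. The failure is as large as possible: there are games that the learner could win with probability $0.99$ against every opponent, yet no efficient algorithm can guarantee to win more than a $0.01$ fraction of its episodes. Planning in these games is easy, and so is learning them by self-play. We also determine the exponent of the optimal running time up to a logarithmic factor, and we show that with simultaneous moves hardness begins at horizon two.

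The main construction uses an opponent that cancels the learner's moves. The learner builds a vector, the opponent subtracts a vector, and the reward is an unknown affine function of the difference. When the difference is zero the learner observes nothing useful. We arrange that finding a move which cannot be cancelled is $\NP$-hard, while every \emph{linear} payoff can still be backed up exactly.

\section{Preliminaries}

An episodic two-player zero-sum Markov game has a horizon $H$, state spaces $\Scal_1,\ldots,\Scal_H$, and an action set $\Acal$ of size $A$. An episode starts from a state $s_1$ drawn from a fixed distribution. At step $h$ the learner and the opponent see $s_h$ and simultaneously choose $a_h,b_h\in\Acal$. The learner then observes $b_h$, a reward $r_h$, and the next state. The law of $(r_h,s_{h+1})$ depends only on $(h,s_h,a_h,b_h)$. Rewards are nonnegative and sum to at most one along any trajectory, from any starting step and state. The learner maximizes and the opponent may be arbitrary and adaptive. A game is \emph{turn-based} if each step belongs to one player and the action of the other has no effect. We then omit the idle action.

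Let $V_1^\star(s)$ be the minimax value of the game started at $s$. The regret over $T$ episodes is
\[
\Reg(T)\defeq\EE\Big[\sum_{t=1}^T\Big(V_1^\star(s_{1,t})-\sum_{h=1}^H r_{h,t}\Big)\Big].
\]
Every algorithm satisfies $\Reg(T)\le T$.

\subsection{Q-values and function approximation}

For a matrix $M$, let $\val M\defeq\max_{\mu}\min_b\sum_a\mu_aM_{ab}$, where $\mu$ ranges over distributions on rows. For $f:\Scal_{h+1}\times\Acal^2\to\RR$, the Bellman backup is
\begin{equation}\label{eq:backup}
\Tcal_hf(s,a,b)\defeq\EE\big[r_h+\val f(s_{h+1},\cdot,\cdot)\mid s_h=s,\ a_h=a,\ b_h=b\big].
\end{equation}
With $Q^\star_{H+1}\equiv0$, we have $Q_h^\star=\Tcal_hQ_{h+1}^\star$ and $V_1^\star(s)=\val Q_1^\star(s,\cdot,\cdot)$.

The learner knows feature maps $\phi_h:\Scal_h\times\Acal^2\to\RR^d$. We write $\Lcal_h\defeq\{\inner{\phi_h}{w}:w\in\RR^d\}$ for the linear functions at step $h$, and $\Lcal_{H+1}\defeq\{0\}$. We use the regularity condition under which \citet{fan2026} solves the single-agent problem; see also \citet{golowich2024}.

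\begin{assum}[Bounded coefficients]\label{assum:bounded}
All features have Euclidean norm at most one. For a known integer $B\ge1$, every $f\in\Lcal_h$ equals $\inner{\phi_h}{w}$ for some $w$ with $\|w\|_2\le B\|f\|_\infty$.
\end{assum}

An algorithm receives $d,H,A,B$, an accuracy $\veps\in(0,1)$, and a circuit that evaluates the features. From this input it determines a number of episodes $T$, and then it plays, possibly at random. Features and rewards are rational, and we count the size of the circuit and the bit length of the rewards as part of the input length. The algorithm is an \emph{$\veps$-learner} for a family of games if $\Reg(T)\le\veps T$ for every game in the family and every opponent. It is \emph{efficient} if this holds for all $\veps$, with total running time polynomial in $d,H,A,B,1/\veps$ and the input length. For example, regret $\poly(d,H,A,B)\,T^{0.99}$ with polynomial time per episode would give an efficient learner.

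\subsection{Expressivity assumptions: completeness and strong completeness}

Our main assumption is the direct analog of single-agent linear Bellman completeness.

\begin{assum}[Linear Bellman completeness]\label{assum:complete}
For all $h\le H$ and $f\in\Lcal_{h+1}$, we have $\Tcal_hf\in\Lcal_h$.
\end{assum}

Optimistic closure asks for the same conclusion when $f$ is replaced by $\min\{1,f+\gamma\|\phi_{h+1}\|_M\}$, where $M\succeq0$ and $\|x\|_M\defeq\sqrt{x^\top Mx}$. We do not assume it.

For self-play, \citet{jin2022exploiter} also require closure under backups in which one player follows a greedy policy. Our main lower bound holds even under a two-sided form of this condition.

\begin{definition}\label{def:strong}
For $f'\in\Lcal_{h+1}$, let $\mu_{f'}(s)$ and $\nu_{f'}(s)$ be optimal row and column strategies for $f'(s,\cdot,\cdot)$, with ties in turn-based games going to the first action. A game is \emph{strongly complete} if it satisfies Assumption~\ref{assum:complete} and, for all $h$ and $f,f'\in\Lcal_{h+1}$, the backup \eqref{eq:backup} remains in $\Lcal_h$ when $\val f(s,\cdot,\cdot)$ is replaced by either
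\[
\min_b\EE_{a\sim\mu_{f'}(s)}f(s,a,b)\qquad\text{or}\qquad\max_a\EE_{b\sim\nu_{f'}(s)}f(s,a,b).
\]
\end{definition}

Completeness gives realizability in the usual way (Appendix~\ref{app:basic}).

\begin{fact}\label{fact:realizable}
Under Assumptions~\ref{assum:bounded} and~\ref{assum:complete}, $Q_h^\star=\inner{\phi_h}{\theta_h^\star}$ for some $\theta^\star_h$ with $\|\theta_h^\star\|_2\le B$.
\end{fact}

\subsection{Related work}

Competing with the best policy in hindsight is hard even in tabular Markov games \citep{bai2020,tian2021,liu2022}; see \citet{foster2023} for general-sum games. This is the reason for using the minimax value as the benchmark. Those lower bounds do not apply to this weaker benchmark, which is efficiently attainable in tabular games and in games with linear transitions \citep{brafman2002,xie2020}. To our knowledge, no computational lower bound for it was known under linear Bellman completeness.

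For a single agent, \citet{kane2022,kane2023} prove computational hardness when only the optimal value functions are linear. Their instances are not Bellman complete, and by \citet{fan2026} hard single-agent instances with polynomially bounded coefficients cannot be. We use their device of simulating the learner with uninformative rewards until it finds a solution. Our new ingredient is the cancelling opponent, which is compatible with completeness for every linear function at every step.

The task this opponent poses is to find a point of one polytope outside another, and containment is known to be hard for some succinctly described polytopes \citep{kulmburg2021}. Ramsey's theorem was used for clique approximation by \citet{boppana1992}. Our horizon-two construction expresses lattice decryption through quadratic polynomials, an idea of \citet{klivans2009}.

Finally, our upper bound uses the global optimism of \citet{zanette2020}, which \citet{jin2022exploiter} and \citet{huang2022} extended to games. The regret analysis is standard and covers the possible regression targets as in \citet{jin2020} and \citet{wang2019}. We include it for its running time, which matches our lower bounds.

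\section{On completeness with two players}\label{sec:construction}

We first describe a family of strongly complete games. The state consists of the state of a finite automaton and an integer vector, to which the players add increments.

\begin{definition}\label{def:acc}
An \emph{accumulator} consists of finite sets $J_1=\{j_1\},J_2,\ldots,J_{H+1}$, maps
\[
\nxt_h:J_h\times\{0,1\}\to J_{h+1},\qquad g_h:J_h\times\{0,1\}\to\ZZ^N,
\]
and an assignment of each step to one player. If that player takes action $a\in\{0,1\}$ in state $(j,x)$ at step $h$, the next state is $(\nxt_h(j,a),\,x+g_h(j,a))$. Every episode starts at $(j_1,0)$. The set $\Scal_h$ contains the states reachable at step $h$ from $(j_1,0),(j_1,e_1),\ldots,(j_1,e_N)$, where $e_i$ is a standard basis vector.

The \emph{accumulator game} with parameters $(\alpha,\theta)\in\RR\times\RR^N$ pays only at step $H$. The reward is Bernoulli with mean $\alpha+\inner{x_{H+1}}{\theta}$, which must lie in $[0,1]$ on all of $\Scal_{H+1}$. The features are
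\[
\phi_h((j,x),a)\defeq(e_{j,a},x)/\rho,\qquad \rho\defeq2+H\max_{h,j,a}\|g_h(j,a)\|_1,
\]
where $e_{j,a}$ is the indicator vector of $(j,a)$. Their dimension is $d=N+2\max_{h\le H}|J_h|$.
\end{definition}

The extra starting points $(j_1,e_i)$ are never used in play. They serve only to verify Assumption~\ref{assum:bounded}.

\begin{proposition}\label{prop:complete}
Every accumulator game is strongly complete and satisfies Assumption~\ref{assum:bounded} with $B=2\rho^2d$.
\end{proposition}
\begin{proof}
The linear functions are exactly those of the form $f((j,x),a)=F(j,a)+\inner xw$, with $F$ and $w$ arbitrary. The difference between the two actions depends only on $j$, so the greedy action of either player, for any linear function, depends only on $j$. Hence, for $h<H$ and $f\in\Lcal_{h+1}$, each next-state value in \eqref{eq:backup} and Definition~\ref{def:strong} has the form $F'(j)+\inner xw$. Its backup is
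\[
\big[F'(\nxt_h(j,a))+\inner{g_h(j,a)}{w}\big]+\inner xw,
\]
which lies in $\Lcal_h$. At step $H$ the backup is $[\alpha+\inner{g_H(j,a)}\theta]+\inner x\theta$, which lies in $\Lcal_H$.

All states have $\|x\|_1\le\rho-1$, so $\|\phi_h\|_2\le1$. Suppose $|F(j,a)+\inner xw|\le1$ on $\Scal_h\times\{0,1\}$. Following the same actions from $(j_1,0)$ and from $(j_1,e_i)$ gives two states $(j,x)$ and $(j,x+e_i)$, so $|w_i|\le2$. Then $|F(j,a)|\le2\rho$ for every $j$ that occurs in $\Scal_h$, and we may set $F=0$ elsewhere. The parameter $\rho\,(F,w)$ has norm at most $2\rho^2\sqrt d$.
\end{proof}

Given $\theta$, an equilibrium of an accumulator game can be computed in polynomial time, by backward induction over the automaton. To learn anything about $\theta$, however, the learner needs an episode with $x_{H+1}\ne0$. We say that such an episode \emph{escapes}. The next proposition shows that escaping can be hard.

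\begin{proposition}\label{prop:sat}
From a 3-CNF formula with $n$ variables and $M$ clauses, one can construct in polynomial time an accumulator with $N=n$ and $d,H,\rho=O(n+M)$, and a deterministic Markov opponent $\nu$ that runs in polynomial time, with the following properties. The learner's actions form an assignment $u\in\{0,1\}^n$, and
\begin{enumerate}
\item[(a)] if $u$ does not satisfy the formula, then $x_{H+1}=0$ against $\nu$;
\item[(b)] if $u$ satisfies the formula, then $\inner{x_{H+1}}{2u-\one}\ge1$ against every opponent;
\item[(c)] $\|x\|_1\le n+1$ on $\Scal_{H+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
We may assume that no clause contains a variable and its negation. By repeating clauses, we may also assume that $M$ is a power of two. The learner owns the first $n$ steps, and its action $u_i$ at step $i$ adds $u_ie_i$. The opponent uses the next $\log_2M$ steps to name a clause, which the automaton remembers. In the $i^{\text{th}}$ of the last $n$ steps it subtracts $v_ie_i$. Here $v_i$ is its action, unless variable $i$ occurs in the named clause, in which case $v_i$ is the value that falsifies that literal. Thus $x_{H+1}=u-v$, where $v$ violates the formula. Allowing for the extra starting points gives (c).

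The policy $\nu$ reads the assignment $(\one\{x_i>0\})_{i\le n}$ from the state and names the first clause it violates, or the first clause if there is none. It then plays $\one\{x_i>0\}$ for variable $i$. If $u$ violates a clause this gives $v=u$, proving (a). For (b), $\inner{u-v}{2u-\one}$ is the Hamming distance between $u$ and $v$, and $v\ne u$.
\end{proof}

This example shows what separates completeness from optimistic closure. Every linear terminal payoff is easy to back up to the initial state. The bonus $\min\{1,\|x_{H+1}\|_2\}$ backs up to $1$ if the formula is satisfiable and to $0$ otherwise. We will show that the obstacle applies to all algorithms, whether or not they use bonuses.

\section{Algorithm and main results}

Our lower bounds are matched by the exhaustive procedure in Algorithm~\ref{alg:grid}. For $w\in\RR^d$ write $V_{h,w}(s)\defeq\val\inner{\phi_h(s,\cdot,\cdot)}w$, with $V_{H+1,w}\equiv0$, and let $\phi_{h,t}$ be the feature observed at step $h$ of episode $t$. The algorithm searches a grid for the most optimistic sequence of parameters that agrees with the regression estimates. Each constraint involves only two consecutive parameters, so the search can be done by dynamic programming over the grid.

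\begin{algorithm}[t]
\caption{Optimistic search over a parameter grid.}\label{alg:grid}
\begin{algorithmic}[1]
\STATE Set $\Theta\defeq\{\theta\in\frac1{dT}\ZZ^d:\|\theta\|_2\le B\}$ and $\beta\defeq\big\lceil2B\sqrt{d\ln(1+T)+2\ln(TH(3BdT)^d)}\,\big\rceil+6B^2$.
\FOR{$t=1,\ldots,T$}
\STATE Observe $s_{1,t}$ and set $\Theta_{H+1}\defeq\{0\}$.
\FOR{$h=H,\ldots,1$}
\STATE Set $\Lambda_{h,t}\defeq I+\sum_{\tau<t}\phi_{h,\tau}\phi_{h,\tau}^\top$.
\STATE Define $\hat\theta_{h,t}(w)\defeq\Lambda_{h,t}^{-1}\sum_{\tau<t}\phi_{h,\tau}\big(r_{h,\tau}+V_{h+1,w}(s_{h+1,\tau})\big)$.
\STATE Let $\Theta_h$ contain each $\theta\in\Theta$ that has a witness $w\in\Theta_{h+1}$ with $\|\theta-\hat\theta_{h,t}(w)\|_{\Lambda_{h,t}}\le\beta$.
\ENDFOR
\STATE Choose $\theta_1\in\Theta_1$ maximizing $V_{1,\theta_1}(s_{1,t})$, and let $\theta_{h+1}$ be a witness for $\theta_h$, for $h=1,\ldots,H$. If $\Theta_1$ is empty, set all $\theta_h=0$.
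\STATE At each step $h$, draw $a_{h,t}$ from an optimal row strategy of $\inner{\phi_h(s_{h,t},\cdot,\cdot)}{\theta_h}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

Our main theorem rules out any constant-factor improvement on the trivial bound $\Reg(T)\le T$.

\begin{theorem}\label{thm:np}
Fix any $\veps\in(0,1)$. Unless $\NP=\RP$, there is no polynomial-time $\veps$-learner for strongly complete games satisfying Assumption~\ref{assum:bounded}. This holds already for accumulator games against a fixed deterministic Markov opponent that runs in polynomial time, even if the learner is given the transitions and the opponent's policy.
\end{theorem}

More precisely, for any constant $\eta>0$ the hard games have value at least $1-\eta$, and it is hard to guarantee average reward $\eta$. Moreover, the opponent's actions change the mean reward by at most $\eta$. A learner that controlled both players could estimate each coordinate of $\theta$ directly and then plan. The opponent makes the problem hard only by withholding information.

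The next two theorems determine how much time is needed. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$.

\begin{theorem}\label{thm:eth}
Under rETH there is a constant $c>0$ such that no $\frac1{4d}$-learner for accumulator games runs in time $2^{c(d+H)}$ times a polynomial in $B$ and the input length.
\end{theorem}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{assum:bounded} and~\ref{assum:complete}, against every opponent, Algorithm~\ref{alg:grid} has
\[
\Reg(T)\le2+2\beta H\sqrt{2dT\ln(1+T)}=\tilde O\big(B^2Hd\sqrt T\big).
\]
It gives an $\veps$-learner with running time $(2dHB/\veps)^{O(d)}$ times a polynomial in $A$ and the input length. With an $\NP$ oracle it can be implemented in polynomial time.
\end{theorem}

When the other parameters are polynomial in $d$, polynomially many episodes therefore suffice, while the optimal running time under rETH lies between $2^{\Omega(d)}$ and $2^{O(d\log d)}$. The complexity assumption in Theorem~\ref{thm:np} is also the weakest possible.

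\begin{corollary}\label{corr:iff}
The games satisfying Assumptions~\ref{assum:bounded} and~\ref{assum:complete} have an efficient learner if and only if $\NP=\RP$.
\end{corollary}

The games above have long horizons, so one might hope for an efficient learner when $H$ is constant. For $H=1$ there is one: add a confidence bonus to each entry of the payoff matrix and solve the resulting game \citep{xie2020,odonoghue2021}. Our last result rules this out for $H=2$. It uses the decisional learning with errors (LWE) assumption with polynomial modulus \citep{regev2009}, in the following bounded-noise form.

\begin{assum}[LWE]\label{assum:lwe}
There are efficiently computable primes $5\le q(n)\le\poly(n)$ and distributions $\chi_n$ on the integers in $[-q/16,q/16]$ with the following property. Let $\xi,u_1,u_2,\ldots$ be independent and uniform in $\ZZ_q^n$, and let $v_i=\inner{u_i}\xi+\zeta_i\bmod q$ with independent $\zeta_i\sim\chi_n$. No randomized polynomial-time algorithm distinguishes polynomially many pairs $(u_i,v_i)$ from independent uniform pairs with non-negligible advantage.
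\end{assum}

\begin{theorem}\label{thm:lwe}
Under Assumption~\ref{assum:lwe}, there is no efficient learner for simultaneous-move games with $H=2$ that satisfy Assumptions~\ref{assum:bounded} and~\ref{assum:complete}. This holds even against an opponent that always plays the same action.
\end{theorem}

\section{Proof Sketch}

We outline the lower bounds here and give full proofs in the appendix. There are three components: a simulation lemma, a game with nearly maximal gap, and a matrix game that enforces a Boolean formula.

\paragraph{A simulation argument.}
Until its first escape, the learner cannot tell the parameters $(\alpha,\theta)$ from $(\alpha,0)$. It must escape to earn more than $\alpha$. It therefore also escapes when $\theta=0$, and that game can be simulated without knowing a solution.

\begin{lemma}\label{lem:simulation}
Suppose an accumulator game with parameters $(\alpha,\theta)$ has value at least $\alpha+\Delta$, where $\alpha\in[0,1]$, and an algorithm has $\Reg(T)\le\veps T$ in it against a policy $\nu$. Run the algorithm, with the same input and against $\nu$, in the game with parameters $(\alpha,0)$. Then some episode escapes with probability at least $\Delta-\veps$.
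\end{lemma}

Together with Proposition~\ref{prop:sat}, this gives Theorem~\ref{thm:eth}.

\paragraph{Widening the gap.}
For Theorem~\ref{thm:np} we need $\Delta$ close to one. The learner now selects $m$ vertices of a graph, and the opponent subtracts $2m/k$ independent sets of size at most $k$. The reward measures the overlap of the result with a hidden clique of size $m$. An independent set meets a clique at most once, so the opponent can do little against the clique itself. By Ramsey's theorem, however, it can cancel any selection that contains no large clique.

\begin{lemma}\label{lem:clique}
Fix an integer $k\ge3$. Given a graph on $N$ vertices and an integer $\omega\ge2$ with $m\defeq k\omega^{k-1}\le N$, one can construct in time $N^{O(k)}$ an accumulator with $d,H,\rho\le N^{O(k)}$, a rational $\alpha\in[0,2/k]$, and a deterministic Markov opponent $\nu$ running in time $N^{O(k)}$, such that:
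\begin{enumerate}
\item[(a)] from any episode that escapes against $\nu$, a clique of size $\omega$ can be found in time $N^{O(k)}$;
\item[(b)] if the graph has a clique of size $m$, then for some $\theta$ the game with parameters $(\alpha,\theta)$ has value at least $\alpha+1-5/k$, and the opponent's actions change its mean reward by at most $2/k$.
\end{enumerate}
\end{lemma}

A learner thus finds a clique of size $\omega$ whenever one of size $k\omega^{k-1}$ exists, which contradicts the inapproximability of clique.

\paragraph{The two-step game.}
For Theorem~\ref{thm:lwe}, the initial state is an encryption of a sign $y$, and the learner may bet on $y=1$. After a bet, the opponent takes an exit action that pays according to $y$. Since $y$ is not linear in the features of the initial state, this would normally violate completeness. We give the opponent further actions, never used in play, that make the exit irrelevant to the value of \emph{every} linear function. They come from the following lemma, in which truth values are encoded by $\pm1$.

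\begin{lemma}\label{lem:matrix}
From a 3-CNF formula $\Phi$ on $N$ variables, one can construct in polynomial time a matrix $G(w)$ of linear forms in $w=(w_0,\ldots,w_N)$, each with coefficients of $\ell_1$ norm at most $N+4$, such that:
\begin{enumerate}
\item[(a)] $\val G(1,z)=0$ for every $z\in\{\pm1\}^N$ satisfying $\Phi$;
\item[(b)] if $K\ge1$, $\|\ell\|_1\le K$, $y\in\{\pm1\}$, and $\inner\ell{(1,z)}\le y$ for every $z$ satisfying $\Phi$, then
\[
\inner\ell w+9KN\val G(w)\le y\,w_0\qquad\text{for all }w\in\RR^{N+1}.
\]
\end{enumerate}
\end{lemma}

We take $\Phi$ to describe the secret key. The value of the game is then noticeably above $1/2$, and earning noticeably more than $1/2$ requires breaking the encryption.

\section{Discussion}

We have shown that linear Bellman completeness, which permits efficient learning with one agent, does not permit it against an opponent unless $\NP=\RP$. In particular, the online guarantees of \citet{jin2022exploiter} and \citet{huang2022} cannot in general be attained in polynomial time, even for linear classes. Efficient learning requires further structure, such as the closure under bonuses that linear transitions provide.

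Several questions remain. Theorem~\ref{thm:lwe} uses simultaneous moves and inverse polynomial accuracy, and we do not claim that its games are strongly complete. We do not know whether turn-based games of constant horizon can be learned efficiently. There is also a logarithmic gap between the exponents in Theorems~\ref{thm:eth} and~\ref{thm:upper}. Finally, our opponents hide information deliberately, and it would be useful to know which natural restrictions on the opponent restore tractability.

\appendix

\section{Proofs of basic results}\label{app:basic}

\begin{proof}[Proof of Fact~\ref{fact:realizable}]
We have $Q^\star_{H+1}=0\in\Lcal_{H+1}$, so backward induction gives $Q_h^\star=\Tcal_hQ^\star_{h+1}\in\Lcal_h$. Since $Q_h^\star$ takes values in $[0,1]$, Assumption~\ref{assum:bounded} gives the norm bound.
\end{proof}

\begin{fact}[\citealp{erdos1935}]\label{fact:ramsey}
In any set of at least $\omega^{k-1}$ vertices of a graph, one can find in polynomial time an independent set of size $k$ or a clique of size $\omega$.
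\end{fact}
\begin{proof}
We show that $P(k,\omega)\defeq\binom{k+\omega-2}{k-1}=\prod_{i=1}^{k-1}\frac{\omega-1+i}{i}\le\omega^{k-1}$ vertices suffice. If $k=1$ or $\omega=1$, return one vertex. Otherwise pick a vertex. By Pascal's rule it has at least $P(k,\omega-1)$ neighbors or at least $P(k-1,\omega)$ non-neighbors in the set. Recurse on such a side, and add the chosen vertex if the returned set is one short. There is one recursive call at each level.
\end{proof}

\section{Proofs of Theorems~\ref{thm:np} and~\ref{thm:eth}}

Our reductions draw Bernoulli variables with rational means. These can be generated from fair bits with exponentially small error, which we ignore.

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
Couple the runs in the two games by using the same randomness for the algorithm and the same uniform variables to generate rewards. The transitions and the opponent are the same, and an episode that does not escape has mean reward $\alpha$ in both games. The runs therefore agree up to and including the last action of the first escaping episode. Hence the event that some episode escapes has the same probability $p$ in both.

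In the game $(\alpha,\theta)$, the conditional mean reward of an episode is at most $\alpha+\one\{x_{H+1}\ne0\}$. Its expected reward is therefore at most $\alpha+p$. This gives $\veps T\ge\Reg(T)\ge(\Delta-p)T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clique}]
Put $R\defeq\omega^{k-1}$, so that $m=kR$. Let $Z\defeq m+2R+1$ and $\alpha\defeq2R/Z\le2/k$.

\emph{The accumulator.} The learner owns steps $1,\ldots,N$, during which the automaton holds a counter $j\in\{0,\ldots,m\}$, initially zero. At step $i$, if the action is $1$ and $j<m$, then $e_i$ is added to $x$ and the counter increases by one. Otherwise neither changes. The learner thus adds the indicator vector of a set $U_0$ of at most $m$ vertices, and it can choose any such set.

The opponent owns the remaining steps. They form $2R$ rounds of $\lambda\defeq\lceil k\log_2(N+1)\rceil$ steps each. List the independent sets of size at most $k$, including the empty set. There are at most $(N+1)^k$ of them, and we pad the list to length $2^\lambda$ with empty sets. In each round the opponent spells out an index into the list, and the automaton stores the bits of the current round. The last step of the round subtracts the indicator vector of the indexed set, and the other steps leave $x$ unchanged. We have $H=N+2R\lambda$, $|J_h|\le\max\{m+1,2^\lambda\}$ and $\|g_h\|_1\le k$, so $d,H,\rho\le N^{O(k)}$.

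\emph{The opponent.} In each round, $\nu$ considers $U\defeq\{i:x_i>0\}$. It names the first independent subset of $U$ of size exactly $k$. If there is none, it names the first vertex of $U$, or the empty set if $U$ is empty. Since $x$ is constant until the round ends, this is a Markov policy.

\emph{Part (a).} Against $\nu$, the vector $x$ is always the indicator of $U$, and $U$ shrinks from $U_0$. At most $R$ rounds remove a set of size $k$, because $|U_0|\le kR$. These rounds come first, since deleting vertices cannot create an independent $k$-set. Let $U'$ be the set that remains after them. It has no independent $k$-set, and at least $R$ rounds are left, each of which removes one vertex if any remain. If the episode escapes, then $|U'|>R$. By Fact~\ref{fact:ramsey} we can find a clique of size $\omega$ in $U'$.

\emph{Part (b).} Let $C$ be a clique of size $m$ with indicator vector $\one_C$, and let $\theta\defeq\one_C/Z$. An independent set contains at most one vertex of $C$. So any opponent lowers $\inner x{\one_C}$ by an amount between $0$ and $2R$, and changes the mean reward by at most $2R/Z\le2/k$. The starting point contributes $0$ or $1$ to $\inner x{\one_C}$, and the learner contributes between $0$ and $m$. Hence $-2R\le\inner x{\one_C}\le m+1$ on $\Scal_{H+1}$, and the mean reward lies in $[0,1]$. By choosing $U_0=C$, the learner guarantees
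\[
\inner{x_{H+1}}\theta\ge\frac{m-2R}Z=\frac{(k-2)R}{(k+2)R+1}\ge\frac{k-2}{k+3}\ge1-\frac5k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
We use the following result of \citet{zuckerman2007}, which derandomizes that of \citet{hastad1999}: for every constant $\delta>0$, it is $\NP$-hard to approximate the maximum clique of an $N$-vertex graph within a factor $N^{1-\delta}$.

Suppose a polynomial-time $\veps$-learner exists, and fix $k\defeq\lceil10/(1-\veps)\rceil$. Given a graph, set $\omega\defeq\lceil N^{1/k}\rceil$. For all sufficiently large $N$,
\[
m=k\omega^{k-1}\le k2^{k-1}N^{1-1/k}\le N^{1-1/(2k)}.
\]
Construct the accumulator, $\alpha$ and $\nu$ of Lemma~\ref{lem:clique}. By Proposition~\ref{prop:complete}, the resulting games are strongly complete and satisfy Assumption~\ref{assum:bounded} with $B\le N^{O(k)}$. The features, the transitions and $\nu$ are computed from the graph alone, so we can give all of them to the learner.

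Simulate the learner against $\nu$ in the game $(\alpha,0)$, independently $\lceil4/(1-\veps)\rceil$ times. If an episode escapes, output the clique from Lemma~\ref{lem:clique}(a). Otherwise output a single vertex. This takes polynomial time.

If the graph has no clique of size $m$, the output is within a factor $m$ of optimal. If it has one, then Lemma~\ref{lem:clique}(b) and Lemma~\ref{lem:simulation} show that each simulation escapes with probability at least $1-5/k-\veps\ge(1-\veps)/2$. With probability at least $1-e^{-2}$ we then output a clique of size $\omega$, which is within a factor $N^{1-1/k}$ of optimal. We have obtained a randomized polynomial-time $N^{1-1/(2k)}$-approximation. Hence $\NP\subseteq\mathsf{BPP}$, which implies $\NP=\RP$ \citep{ko1982}.
\end{proof}

The statement following Theorem~\ref{thm:np} has the same proof with $k\defeq\lceil5/\eta\rceil$. The value is then at least $1-\eta$, and average reward $\eta$ requires escape probability at least $\eta-\alpha\ge\eta/2$.

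\begin{proof}[Proof of Theorem~\ref{thm:eth}]
By the sparsification lemma \citep{impagliazzo2001}, rETH implies that, for some $c'>0$, no bounded-error randomized algorithm decides 3-SAT with $n$ variables and $M$ clauses in time $2^{c'(n+M)}\poly(n+M)$.

Given a formula, take the accumulator and opponent of Proposition~\ref{prop:sat}. If $z$ is a satisfying assignment, set $\alpha\defeq1/2$ and $\theta\defeq(2z-\one)/(2n+2)$. By part (c) of the proposition the mean rewards lie in $[0,1]$, and by part (b) the value is at least $\frac12+\frac1{2n+2}$. Since $d\ge n+1$, Lemma~\ref{lem:simulation} shows that a $\frac1{4d}$-learner escapes in the game $(1/2,0)$ with probability at least $\frac1{4n+4}$. By part (a), its actions in an escaping episode satisfy the formula.

Running $8(n+1)$ simulations and accepting if any episode escapes therefore decides satisfiability with one-sided error at most $e^{-2}$. We have $d+H\le c''(n+M)$ for an absolute constant $c''$, and $B$ and the input length are polynomial in $n+M$. The theorem follows with $c=c'/c''$.
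\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

For $w\in\Theta$ we have $|V_{h+1,w}|\le B$. By Assumptions~\ref{assum:bounded} and~\ref{assum:complete}, there is a vector $\bar\theta_h(w)$ of norm at most $B(B+1)\le2B^2$ such that
\[
\inner{\phi_h(s,a,b)}{\bar\theta_h(w)}=\EE[r_h+V_{h+1,w}(s_{h+1})\mid s,a,b]\qquad\text{for all }s,a,b.
\]
Let $E_t$ be the event that $\|\hat\theta_{h,t}(w)-\bar\theta_h(w)\|_{\Lambda_{h,t}}\le\beta-4B^2$ for all $h\le H$ and $w\in\Theta$. It is determined by the first $t-1$ episodes.

\begin{lemma}\label{lem:optimism}
We have $\Pr[E_t]\ge1-1/T$. On $E_t$, the parameters chosen in episode $t$ satisfy
\[
V_1^\star(s_{1,t})\le V_{1,\theta_1}(s_{1,t})+1/T
\qquad\text{and}\qquad
\|\theta_h-\bar\theta_h(\theta_{h+1})\|_{\Lambda_{h,t}}\le2\beta\quad\text{for all }h.
\]
\end{lemma}
\begin{proof}
For fixed $h$ and $w$, the regression targets lie in $[-B,B+1]$, so their noise is conditionally $2B$-sub-Gaussian. Also $|\Theta|\le(3BdT)^d$. Lemma~\ref{lem:tail} with $\delta=1/(TH|\Theta|)$ and a union bound give the probability estimate.

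Round the coordinates of $\theta_h^\star$ toward zero to obtain $\theta_h^\circ\in\Theta$ with $\|\theta_h^\circ-\theta_h^\star\|_2\le1/T$, and put $\theta^\circ_{H+1}=0$. The value of a matrix game is $1$-Lipschitz in the entrywise maximum norm. So both $\inner{\phi_h}{\theta^\circ_h}$ and $\inner{\phi_h}{\bar\theta_h(\theta^\circ_{h+1})}$ are uniformly within $1/T$ of $Q_h^\star$. It follows that
\[
\|\theta_h^\circ-\bar\theta_h(\theta_{h+1}^\circ)\|_{\Lambda_{h,t}}^2\le(B+2B^2)^2+T(2/T)^2\le16B^4.
\]
On $E_t$, the triangle inequality and backward induction give $\theta_h^\circ\in\Theta_h$ for every $h$. In particular $\Theta_1$ is nonempty, and the first inequality follows from the choice of $\theta_1$. The second follows from $E_t$, because $\theta_{h+1}$ is a witness for $\theta_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Regret.} Condition on the first $t-1$ episodes and on $s_{1,t}$, and suppose $E_t$ holds. Write $\EE_t$ for the conditional expectation. At step $h$ the two actions are independent given the history, and the learner uses an optimal row strategy. Together with Lemma~\ref{lem:optimism} and the Cauchy--Schwarz inequality, this gives
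\[
\EE_tV_{h,\theta_h}(s_{h,t})\le\EE_t\inner{\phi_{h,t}}{\theta_h}
\le\EE_t\Big[r_{h,t}+V_{h+1,\theta_{h+1}}(s_{h+1,t})+2\beta\|\phi_{h,t}\|_{\Lambda_{h,t}^{-1}}\Big].
\]
Summing over $h$ and using the first inequality of Lemma~\ref{lem:optimism},
\[
V_1^\star(s_{1,t})-\EE_t\sum_{h=1}^Hr_{h,t}\le\frac1T+2\beta\,\EE_t\sum_{h=1}^H\|\phi_{h,t}\|_{\Lambda_{h,t}^{-1}}.
\]
Outside $E_t$ the left side is at most one, which adds at most $1/T$ in expectation. By Lemma~\ref{lem:tail} and Cauchy--Schwarz, $\sum_t\|\phi_{h,t}\|_{\Lambda_{h,t}^{-1}}\le\sqrt{2dT\ln(1+T)}$ for each $h$. Summing over $t$ proves the regret bound.

\emph{Running time.} Some $T=\tilde O(B^4H^2d^2/\veps^2)$ gives $\Reg(T)\le\veps T$. Each episode tests at most $H|\Theta|^2$ pairs $(\theta,w)$. A test solves at most $T$ matrix games by linear programming and then performs rational linear algebra. This gives the stated time.

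\emph{With an $\NP$ oracle.} A sequence $(\theta_1,\ldots,\theta_H)\in\Theta^H$ has polynomial bit length. Its $H$ constraints can be checked in polynomial time, and its objective $V_{1,\theta_1}(s_{1,t})$ is a rational number of polynomial bit length, computable in polynomial time. So deciding whether a given prefix of bits extends to a feasible sequence with objective at least a given threshold is in $\NP$. Binary search on the threshold, followed by a search over prefixes, finds an optimal sequence with polynomially many queries.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corr:iff}]
An efficient learner implies $\NP=\RP$ by Theorem~\ref{thm:np}. Conversely, if $\NP=\RP$, all oracle queries in Theorem~\ref{thm:upper} can be answered in randomized polynomial time with total error probability at most $1/T$. This adds at most one to the regret.
\end{proof}

\section{Proof of Theorem~\ref{thm:lwe}}

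\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
A literal is a pair $(i,\sigma)\in\{1,\ldots,N\}\times\{\pm1\}$, and it is true when $\sigma z_i=1$. By repeating literals we may assume that each clause has exactly three. The rows of $G(w)$ are the $2N$ literals. There are three kinds of columns:
\begin{itemize}
\item for each $j\le N$, two columns whose entries all equal $w_0+w_j$ and $w_0-w_j$, respectively;
\item for each clause $C$, a column whose entries all equal $w_0+\sum_{(j,\sigma)\in C}\sigma w_j$;
\item for each $j\le N$, a column whose entry in row $(i,\sigma)$ is $N\one\{i=j\}\sigma w_j-w_0$.
\end{itemize}

Fix $w$ and let $p\defeq-\val G(w)$. The value is at most the entry of any constant column, so
\begin{equation}\label{eq:columns}
|w_j|\le w_0+p\quad\text{for }1\le j\le N,\qquad
w_0+\sum_{(j,\sigma)\in C}\sigma w_j\ge-p\quad\text{for all clauses }C.
\end{equation}
Take an optimal row strategy, and let $\mu_j$ be the probability it gives to the two rows of variable $j$. The third kind of column gives $w_0-p\le N\mu_j|w_j|$ for every $j$. Applying the inequality of arithmetic and geometric means twice,
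\begin{equation}\label{eq:mean}
w_0-p\le\Big(\prod_{j=1}^NN\mu_j\Big)^{1/N}\Big(\prod_{j=1}^N|w_j|\Big)^{1/N}\le\frac1N\sum_{j=1}^N|w_j|.
\end{equation}
Comparing with \eqref{eq:columns} gives $p\ge0$.

For (a), let $w=(1,z)$ and play uniformly over the rows $(i,z_i)$. Every column then has nonnegative expected payoff. So $p\le0$, and hence $p=0$.

For (b), \eqref{eq:columns} and \eqref{eq:mean} give
\[
|w_j|\ge N(w_0-p)-(N-1)(w_0+p)\ge w_0-2Np.
\]
Let $z_j$ be the sign of $w_j$, with $z_j=1$ if $w_j=0$. Then $|w_j-z_jw_0|=\big||w_j|-w_0\big|\le2Np$ for $1\le j\le N$. If $w_0\ge0$ and $z$ satisfies $\Phi$, then
\[
\inner\ell w\le w_0\inner\ell{(1,z)}+2KNp\le y\,w_0+2KNp.
\]
In the remaining cases we claim that $|w_0|\le4Np$. If $w_0<0$, then \eqref{eq:columns} gives $|w_0|\le p$. If $w_0\ge0$ and $z$ violates a clause $C$, then $\sigma w_j=-|w_j|$ for each literal of $C$. So \eqref{eq:columns} gives $-p\le w_0-3(w_0-2Np)$, that is, $w_0\le(6N+1)p/2\le4Np$. This proves the claim. Now \eqref{eq:columns} gives $\|w\|_\infty\le5Np$, and
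\[
\inner\ell w-y\,w_0\le5KNp+4Np\le9KNp.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lwe}]
Identify $\ZZ_q$ with $\{0,\ldots,q-1\}$, compute inner products over the integers, and let $|x|_q$ be the distance from $x$ to the nearest multiple of $q$.

\paragraph{The formula.}
Take $m\defeq n\lceil\log_2q\rceil+n$ LWE samples with secret $\xi$, and call them public. Say that $\xi'\in\ZZ_q^n$ is \emph{consistent} if $|v_i-\inner{u_i}{\xi'}|_q\le q/16$ for all $i\le m$. The secret is consistent. If $\xi'\ne\xi$ is consistent, then $|\inner{u_i}{\xi-\xi'}|_q\le q/8$ for all $i$. As $q$ is prime, each of these independent events has probability at most $(q/4+1)/q\le1/2$. So, except with probability $q^n2^{-m}\le2^{-n}$, the secret is the only consistent vector. We describe the game on this event.

A \emph{key} is a pair $(\xi',\kappa)$ in which $\xi'$ is consistent and $\kappa$ is an integer with $|\kappa|\le nq^2$ and $|\kappa|_q\le q/16$. Encode it by the binary digits of the coordinates of $\xi'$ and of $\kappa+nq^2$. From the public samples, build a polynomial-size circuit that checks whether its input is a key and computes all pairwise products of the input digits. Introducing one variable for each gate gives a 3-CNF formula $\Phi$ on $N=\poly(n)$ variables. Its satisfying assignments correspond to keys, and they contain the digits and their products.

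For $s=(u,v)\in\ZZ_q^n\times\ZZ_q$, the expression $1-2(v-\inner u{\xi'}-\kappa)^2$ is a quadratic polynomial in the digits, whose coefficients have total absolute value $O(n^2q^4)$. Each digit and each product equals $(1+z_j)/2$ for some variable $j$. So we can compute from $s$ a rational vector $\ell_s\in\RR^{N+1}$ such that
\begin{equation}\label{eq:ell}
\inner{\ell_s}{(1,z)}=1-2\big(v-\inner u{\xi'}-\kappa\big)^2
\end{equation}
whenever $z$ satisfies $\Phi$ and encodes $(\xi',\kappa)$. Moreover $\|\ell_s\|_1\le K$ for a known integer $K=\poly(n)$.

Define $y(s)\defeq1$ if $|v-\inner u\xi|_q\le q/16$, and $y(s)\defeq-1$ otherwise. Every key has $\xi'=\xi$. The right side of \eqref{eq:ell} is therefore at most $-1$ unless $v-\inner u\xi=\kappa$, in which case it equals $1$ and $y(s)=1$. Thus
\begin{equation}\label{eq:dominate}
\inner{\ell_s}{(1,z)}\le y(s)\qquad\text{for all $s$ and all $z$ satisfying $\Phi$.}
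\end{equation}

\paragraph{The game.}
To draw the initial state, take a fresh LWE sample and an independent uniform sign $y$, and add $\lfloor q/2\rfloor$ to the second component, modulo $q$, if $y=-1$. The resulting state $s$ has $y(s)=y$, because $\lfloor q/2\rfloor>q/8$.

Let $G$ be the matrix of Lemma~\ref{lem:matrix} for $\Phi$, and put $L\defeq9KN$, $D\defeq K+L(N+4)$ and $\rho\defeq D+2$. At step one there is no reward and the opponent's action has no effect. The learner either \emph{passes} or \emph{bets}. Passing has feature $(1,0,0)/\rho$ and leads to a state $\bot$. Betting has feature $(1,1,\ell_s)/\rho$ and leads to the state $(s,y(s))$.

Each state $s'$ at step two carries a matrix $M_{s'}(w)$ of linear forms. We set $M_\bot\defeq0$ and, for both signs $y$,
\[
M_{(s,y)}(w)\defeq\Big[\ \inner{\ell_s}w\,\one\one^\top+L\,G(w)\ \ \Big|\ \ y\,w_0\one\ \Big].
\]
The last column is the \emph{exit}. The feature of $(s',a,b)$ is $(1,0,\psi)/\rho$, where $\psi$ is the coefficient vector of entry $(a,b)$ of $M_{s'}$. So $d=N+3$. We duplicate actions as needed to give both players the same action set at both steps.

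To ensure Assumption~\ref{assum:bounded}, we add an auxiliary initial state of probability zero for each $\ell\in\{0,e_0,\ldots,e_N\}$. It is defined in the same way with $\ell$ in place of $\ell_s$, except that the exit column of its successor is a copy of the first column.

It remains to choose the rewards. With probability $1/2$ the initial state has $y(s)=1$, and the integer $v-\inner u\xi$ always lies in $[-nq^2,nq^2]$. Hence there is a key $(\xi,\kappa)$ with
\begin{equation}\label{eq:hit}
\Pr\big[v-\inner u\xi=\kappa\big]\ge\frac1{6nq^2}.
\end{equation}
Let $z^\star$ be its satisfying assignment and let $w^\star\defeq(1,z^\star)$. The reward at $(s',a,b)$ is Bernoulli with mean $\frac12+M_{s'}(w^\star)_{ab}/(2D)$. All coefficient vectors have $\|\psi\|_1\le D$, so this mean lies in $[0,1]$ and all features have norm at most one. The features are computable from the public samples.

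\paragraph{Verifying the assumptions.}
The mean reward is linear, which is Assumption~\ref{assum:complete} at step two. Any $f\in\Lcal_2$ has the form $f(s',a,b)=c+M_{s'}(w)_{ab}$. By \eqref{eq:dominate} and Lemma~\ref{lem:matrix}(b),
\[
\val M_{(s,y(s))}(w)=\min\big\{\inner{\ell_s}w+L\val G(w),\ y(s)\,w_0\big\}=\inner{\ell_s}w+L\val G(w).
\]
The final expression, with $\ell$ in place of $\ell_s$, is also the value at each auxiliary successor. Therefore
\begin{equation}\label{eq:stepone}
\Tcal_1f=c+\one\{\text{bet}\}\big(L\val G(w)+\inner{\ell_s}w\big),
\end{equation}
which is linear in $\phi_1$. So Assumption~\ref{assum:complete} holds.

For Assumption~\ref{assum:bounded}, suppose first that $|c+M_{s'}(w)_{ab}|\le1$ everywhere. The state $\bot$ gives $|c|\le1$, and an exit column then gives $|w_0|\le2$. The columns arising from $w_0+w_j$ and $w_0-w_j$ differ by $2Lw_j$, so $|w_j|\le1$ for $j\ge1$. Next suppose that $|c+\one\{\text{bet}\}(c'+\inner\ell w)|\le1$ at step one. Passing gives $|c|\le1$, and the auxiliary states give $|c'|\le2$ and $\|w\|_\infty\le2$. Hence $B=2\rho d$ suffices.

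By \eqref{eq:stepone} and Lemma~\ref{lem:matrix}(a), passing has value $\frac12$ and betting has value $\frac12+\inner{\ell_s}{w^\star}/(2D)$. With \eqref{eq:ell} and \eqref{eq:hit}, this gives
\[
\EE V_1^\star(s_1)\ge\frac12+\Delta,\qquad\Delta\defeq\frac1{12Dnq^2}\ge\frac1{\poly(n)}.
\]

\paragraph{The distinguisher.}
Suppose an efficient learner exists, and let the opponent always play the exit. Given a list of pairs, use the first $m$ as public samples and construct the features. Run the learner with $\veps=\Delta/2$, cutting it off at its polynomial time bound and passing in any remaining episodes.

In episode $t$, draw a uniform sign $y_t$ and form the initial state $s_t$ from an unused pair as above. If the learner passes, move to $\bot$ and draw a reward of mean $\frac12$. If it bets, move to $(s_t,y_t)$ and draw a reward of mean $\frac12+y_t/(2D)$. At the end, output the reward of a uniformly random episode. This procedure runs in polynomial time and uses neither $\xi$ nor $\kappa$.

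If the pairs are LWE samples, then with probability at least $1-2^{-n}$ this is an exact simulation of the game above. The output is then $1$ with probability at least $\frac12+\frac\Delta2-2^{-n}$ overall. If the pairs are uniform, then $y_t$ is independent of $s_t$ and of the past, and hence of the decision to bet. The output is then $1$ with probability exactly $\frac12$. The advantage is non-negligible, which contradicts Assumption~\ref{assum:lwe}.
\end{proof}

\section{Tail inequalities}

\begin{lemma}[{\citealp[Theorem~2 and Lemma~11]{abbasi2011}}]\label{lem:tail}
Let $(x_t,y_t)_{t\le T}$ be an adapted sequence with $x_t\in\RR^d$ and $\|x_t\|_2\le1$. Suppose that for a fixed $w$, given the past and $x_t$, the variable $y_t-\inner{x_t}w$ is centered and $\sigma$-sub-Gaussian. Let $\Lambda_t\defeq I+\sum_{\tau<t}x_\tau x_\tau^\top$ and $\hat w_t\defeq\Lambda_t^{-1}\sum_{\tau<t}x_\tau y_\tau$. Then with probability at least $1-\delta$, for all $t\le T$,
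\[
\|\hat w_t-w\|_{\Lambda_t}\le\sigma\sqrt{d\ln(1+T)+2\ln(1/\delta)}+\|w\|_2.
\]
Moreover, $\sum_{t=1}^T\|x_t\|_{\Lambda_t^{-1}}^2\le2d\ln(1+T)$ always.
\end{lemma}

\end{document}
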